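\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\tg}{\tilde g}
\newcommand{\tG}{\tilde G}

\begin{document}

\title[More Relevant Controls than Events]{Logistic Regression with More Relevant Controls than Events: Optimal Rates and a Conditional Computational Barrier}
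\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the coefficient of a binary treatment in a logistic regression with $n$ observations, about $m$ events, and $p$ controls of which $s$ are relevant. The log odds are assumed to stay within a constant of their baseline, and the treatment is assumed to vary given the controls. The design and the treatment mechanism are otherwise arbitrary. Let $L=s\log(p\vee n)\le n$ and $m\to\infty$. We construct an estimator with error of order $m^{-1/2}+\min\{\sqrt{L/n},L/\sqrt{nm}\}$, and show that this rate is minimax when $s\ge2$ and $p\ge s^2n^\epsilon$. If $L=o(\sqrt n\vee n/m)$, the estimator is asymptotically normal, with variance at most the semiparametric bound of the partially linear logistic model, up to a factor arbitrarily close to one. The relevant controls may therefore far outnumber the events.

The estimator takes exponential time. We show that this cannot be repaired if noisy $k$-XOR is hard. For bounded, well-conditioned and possibly rare controls, with $s\ge n^\epsilon$ and polynomial $p\ge s^2n^\epsilon$, every polynomial-time estimator then has worst-case error of order at least $\min\{1,s/(mn^\epsilon)\}$. In particular, none is uniformly consistent once $s\ge mn^\epsilon$. A convex procedure attains $m^{-1/2}+L/m$ on the same class when $ms\log^3n=o(n)$. In such large cohorts, and under this hardness assumption, the limit that the number of events places on the number of controls is computational and not statistical.
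\end{abstract}

\maketitle

\section{Introduction}

Logistic regression is the usual tool for estimating an adjusted odds ratio. Belloni, Chernozhukov and Wei \cite{BCW} showed how to use it when the number $p$ of controls exceeds the sample size $n$ and only $s$ of them matter. Their estimators solve an equation whose instrument makes it insensitive, to first order, to errors in the fitted control function. The resulting confidence intervals are uniformly valid if $s\log p=o(\sqrt n)$. Related procedures appear in \cite{vdG,JM,NL}, and this sparsity condition cannot be weakened in general \cite{CG,CGM}.

The theory in \cite{BCW} keeps the variance of the outcome away from zero. In many applications the outcome is rare: a cohort of millions may contain a few hundred events. With a fixed number of controls, precision is governed by the number $m$ of events, and most non-events can be discarded at little cost \cite{Owen,Wang,WZW}. Applied work extends this to the number of controls through the events-per-variable rule, which asks for several events for each fitted coefficient \cite{Peduzzi}. When the rule fails, the standard advice is to model the treatment instead \cite{BR}. This leaves a basic question. If only the outcome model is trusted, how many controls can be adjusted for with $m$ events?

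This paper gives two answers, one with unlimited computation and one in polynomial time. Throughout, the treatment is binary, its average conditional variance is bounded below, and the log odds lie within a constant of $\log(m/n)$. Write $L=s\log(p\vee n)$.

The first answer is that the coefficient can be estimated at the rate
\begin{equation}\label{eq:rate}
\rho_n=\frac1{\sqrt m}+\min\left\{\sqrt{\frac Ln},\ \frac{L}{\sqrt{nm}}\right\}
\end{equation}
as $m\to\infty$, with no further condition on the design or the treatment. The rate is minimax when $s\ge2$, $L\le n$ and $p\ge s^2n^\epsilon$. The boundary for root-$m$ inference is thus
\[
L\asymp \sqrt n\vee \frac nm .
\]
It does not shrink as the outcome becomes rarer, and it exceeds $m$ once $m\ll\sqrt n$. Below the boundary our estimator is asymptotically normal, and it reaches the semiparametric variance bound discussed in \cite{BCW} up to a factor arbitrarily close to one. It needs a consistent estimate of neither the control function nor the propensity score. A simpler construction gives valid intervals with a bounded number of events and $L=o(n)$.

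The second answer concerns bounded and well-conditioned controls, which may be rare indicators. It is conditional on the hardness of noisy $k$-XOR, also called sparse learning parity with noise \cite{Feige,Alekhnovich,ABW}. For $s\ge n^\epsilon$ and polynomial $p\ge s^2n^\epsilon$, no polynomial-time estimator improves on the error $\min\{1,s/(mn^\epsilon)\}$. This holds when $n$ is any fixed power of $m$, however large. When $ms\log^3n=o(n)$, a first-order method in the spirit of \cite{BCW} matches the bound up to the factor $n^\epsilon$ and a logarithm. For example, take $m=n^{1/3}$, $s=n^{1/2}$ and $p=n^3$. There is then a root-$m$ consistent, asymptotically normal estimator, while no polynomial-time estimator is uniformly consistent. To our knowledge, neither answer was known for $m=o(n)$.

Several ingredients come from earlier work. The moment function is a version of the doubly robust one for odds ratios \cite{TRR,Tan}; see \cite{RMN} for the log link. Choosing weights by imposing approximate balance follows \cite{Zubizarreta,JM,AIW,HW}. Our variance bound uses an energy-increment argument of the kind behind regularity lemmas \cite{AFKS,TTV} and multicalibration \cite{HKRR}. The statistical lower bound is a sparse mixture argument as in \cite{CG}. Random XOR has been used to prove hardness of learning \cite{Daniely}, and average-case reductions have been used for sparse detection \cite{BeR}. Xie and Huang \cite{XH} give evidence of computational barriers for general linear functionals in sparse linear regression. Our barrier concerns a single coefficient. The new difficulty in the reduction is that it must simulate the events, whose controls carry information about the hidden assignment.

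Section \ref{sec:method} describes the model and the procedures. Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. The theorems are proved in Appendix \ref{app:proofs}, using the lemmas of Appendix \ref{app:aux} and the published inequalities recorded in Appendix \ref{app:ineq}.

\subsection{Notation}
We write $\En$ for the average over the sample, $\EN$ for the average over a given subsample of size $N$, and $\|f\|_{2,N}^2=\EN[f_i^2]$; the norm $\|f\|_{2,n}$ is defined likewise. Products and exponentials of vectors are taken coordinatewise, and $[M]=\{1,\dots,M\}$. We put $\ell_n=\log(p\vee n)$, so that $L=s\ell_n$. The quantities $m$, $s$, $p$ and the law of the data may change with $n$. Positive constants $c,C$ depend only on the constants $B,c_0$ below. Those hidden in $\lesssim$ may also depend on fixed tuning constants. ``With high probability'' means with probability tending to one.

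\section{Setup and Method}\label{sec:method}

We observe an outcome $y_i\in\{0,1\}$, a treatment $d_i\in\{0,1\}$ and controls $x_i\in\RR^p$ with $x_{i1}=1$. With $G(t)=e^t/(1+e^t)$, the model is
\begin{equation}\label{eq:model}
\E[y_i\mid d_i,x_i]=G_i:=G(\log\pi+d_i\alpha_0+g_i),\qquad g_i=x_i'\beta_0,\qquad \pi=m/n,
\end{equation}
where $1\le m\le n/2$. We will assume $|\alpha_0|\le B$ and $|g_i|\le B$, so the expected number of events is of order $m$. The procedures take $m$, $B$ and the sparsity bound $s$ as inputs.

\subsection{The Estimating Equation}
Let $\cI$ be a subsample of size $N$. Let $\ta$ and $\tg=(\tg_i)$ be pilot values computed without using $(y_i,d_i)_{i\in\cI}$. Define
\[
\tG_i=G(\log\pi+d_i\ta+\tg_i),\qquad \omega_i=\tG_i(1-\tG_i)/\pi,\qquad \delta_i=g_i-\tg_i .
\]
For an instrument $\hat z\in[-1,1]^{\cI}$ we solve $\EN[\psi_i(\alpha)]=0$, where
\[
\psi_i(\alpha)=\hat z_i\{y_i(1-\tG_i)e^{(\ta-\alpha)d_i}-(1-y_i)\tG_i\}.
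\]
Put $U=\EN[\hat z_i(y_i-\tG_i)]/\pi$ and $J=\EN[\hat z_id_iy_i(1-\tG_i)]/\pi$. Since $d_i$ is binary, $\EN[\psi_i(\alpha)]/\pi=U+(e^{\ta-\alpha}-1)J$. The solution and its estimated variance are
\begin{equation}\label{eq:est}
\check\alpha=\ta-\log(1-U/J),\qquad \hat\sigma^2=\frac{\EN[\hat z_i^2(y_i-\tG_i)^2]}{N\pi^2J^2}.
\end{equation}
We set $\check\alpha=0$ if the formula is undefined or falls outside $[-2B,2B]$.

The leading term in the bias of this equation is
\begin{equation}\label{eq:bias}
\EN[\omega_i\hat z_i(e^{\delta_i}-1)].
\end{equation}
First-order orthogonality removes the part of \eqref{eq:bias} that is linear in $\delta$. It leaves a term of order $\|\delta\|_{2,N}^2$, which is about $\min\{1,L/m\}$. We instead make \eqref{eq:bias} small for \emph{every} candidate for $g$. Given the pilot, this requirement involves only $(d_i,x_i)$. It can therefore be imposed with an accuracy determined by $n$, not by $m$.

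\subsection{Specific Estimators}
Let $X$ be the $n\times p$ matrix of controls. For a fixed support of size at most $s$, the vectors $X\beta$ with $\|X\beta\|_\infty\le B$ form a ball in a normed space of dimension at most $s$. This ball has an $n^{-2}$-net in $\|\cdot\|_\infty$ with at most $(1+2Bn^2)^s$ points. Let $\cG\subset[-B,B]^n$ be the union of these nets. It depends only on $X$, and
\[
\log|\cG|\le CL .
\]
Given a pilot $\tg\in\cG$, let $\cH$ consist of the vector of ones and the vectors $e^{\gamma-\tg-2B}$, $\gamma\in\cG$. Their entries lie in $[0,1]$. Let $\cH^j$ be the set of products of $j$ members of $\cH$, with $\cH^0=\{1\}$. Put $\lambda(t)=e^{4B}\sqrt{2\log(2nt)/N}$. Fix an integer $K$, set $\lambda=\lambda((|\cG|+1)^{K+1})$, and define for $j=0,\dots,K$
\[
\cZ_j=\Big\{z\in[-1,1]^{\cI}:\ \big|\EN[\omega_iz_ih_i(e^{\gamma_i-\tg_i}-1)]\big|\le3^{K-j}\lambda\|e^{\gamma-\tg}-1\|_{2,N}\ \text{ for all }h\in\cH^j,\ \gamma\in\cG\Big\}.
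\]
These sets are convex and compact, contain $0$, and decrease with $j$. Finally, let
\[
Q_h(z)=\EN[\omega_ih_i(2d_iz_i-z_i^2)].
\]
Maximizing $Q_1$ is the same as minimizing $\EN[\omega_i(d_i-z_i)^2]$.

\begin{algorithm}[Exponentially balanced instrument]\label{alg:main}
Fix $K$ and $\vartheta\in(0,1/4]$. Assign the observations independently to three folds with probabilities $\vartheta,\vartheta,1-2\vartheta$.
\begin{enumerate}
\item[{\bf Step 1}] On the first fold, let $(\ta,\tg)$ maximize the logistic likelihood over $\mathcal A\times\cG$, where $\mathcal A$ is a grid of mesh $n^{-2}$ in $[-B,B]$.
\item[{\bf Step 2}] On the second fold, let $z^{(j)}$ maximize $Q_1$ over $\cZ_j$. Choose $\hat\jmath\in[K]$ to minimize $Q_1(z^{(j-1)})-Q_1(z^{(j)})$. Compute \eqref{eq:est} with $\hat z=z^{(\hat\jmath)}$.
\item[{\bf Step 3}] Replace $\ta$ by the result of Step 2, keep $\tg$, and repeat Step 2 on the third fold. Report $\check\alpha$ and the interval $\check\alpha\pm\hat\sigma\Phi^{-1}(1-\xi/2)$.
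\end{enumerate}
\end{algorithm}

With very few events a normal approximation is unavailable. The next procedure reduces the problem to a binomial one.

\begin{algorithm}[Balanced thinning]\label{alg:exact}
\leavevmode
\begin{enumerate}
\item[{\bf Step 1}] Maximize $\En[a_i]$ over $a\in[0,1]^n$, subject to
\[
|\En[a_i(2d_i-1)e^{\gamma_i}]|\le e^B\sqrt{2\log(2n|\cG|)/n}\quad\text{for all }\gamma\in\cG .
\]
\item[{\bf Step 2}] Keep observation $i$ with probability $a_i$, independently. Let $Y_1$ and $Y_0$ count the treated and untreated events that are kept.
\item[{\bf Step 3}] Report the set $\mathcal{CR}$ of all $\alpha$ such that $G(\alpha)$ lies in the level $1-\xi$ Clopper--Pearson interval for $Y_1$ successes in $Y_0+Y_1$ trials.
\end{enumerate}
\end{algorithm}

Both procedures enumerate $\cG$. The last one uses first-order balance only. It consists of two convex programs of polynomial size, which we treat as solved exactly. Write $\tilde x_i=(d_i,x_i')'$, with coordinates numbered $0,\dots,p$.

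\begin{algorithm}[Linearly balanced instrument]\label{alg:convex}
Split the sample into two halves.
\begin{enumerate}
\item[{\bf Step 1}] On the first half, let $\hat\Gamma_j=\|\tilde x_{ij}\|_{2,N}+\sqrt{\ell_n/m}$. Let $(\ta,\tilde\beta)$ minimize the average negative log-likelihood plus
\[
C_1\pi\sqrt{\ell_n/m}\,\Big(\hat\Gamma_0|\alpha|+\sum_{j\ge1}\hat\Gamma_j|\beta_j|\Big),
\]
subject to $|\alpha|\le B$, $\|\beta\|_\infty\le B$ and $|x_i'\beta|\le B$ on that half. Here $C_1$ is a large constant.
\item[{\bf Step 2}] On the second half, let $\tg_i$ be $x_i'\tilde\beta$ truncated to $[-2B,2B]$. Let $\hat z$ maximize $Q_1$ over $z\in[-1,1]^{\cI}$, subject to $|\EN[\omega_iz_ix_{ij}]|\le\lambda(p)\|x_{ij}\|_{2,N}$ for all $j\in[p]$.
\item[{\bf Step 3}] Compute \eqref{eq:est} on the second half.
\end{enumerate}
\end{algorithm}

\section{Main Theoretical Results}\label{sec:main}

Fix constants $B\ge2$ and $0<c_0\le1/8$. The asymptotic upper bounds hold along every sequence of laws obeying the stated conditions, and hence uniformly over such laws.

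\subsection{Inference with Unlimited Computation}

\noindent{\bf Condition R.} (i) The observations are i.i.d.\ and obey \eqref{eq:model}, with $|\alpha_0|\le B$ and $\|\beta_0\|_0\le s$, where $s\ge1$. (ii) $|x_i'\beta_0|\le B$ almost surely. (iii) $\E[\Var(d_i\mid x_i)]\ge c_0$.
\smallskip

Part (ii) replaces the lower bound on the outcome variance in \cite{BCW} by its rare-event analogue. Part (iii) asks for overlap only on average. There are no moment or eigenvalue conditions, and the propensity score may be any measurable function compatible with (iii).

Our benchmark for precision is the efficient information of the partially linear logistic model \cite{Kosorok}, as in Section 5.3 of \cite{BCW}:
\[
I=\E\left[w_i\left(d_i-\frac{\E[w_id_i\mid x_i]}{\E[w_i\mid x_i]}\right)^2\right],\qquad w_i=G_i(1-G_i).
\]
Under Condition R we have $cm\le nI\le Cm$.

\begin{theorem}[Rate, Normality and Variance]\label{thm:upper}
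Assume Condition R and $m\to\infty$. Run Algorithm \ref{alg:main} with fixed $\vartheta$ and fixed $K\ge K_0$, where $K_0$ depends only on $(B,c_0)$.
\begin{enumerate}
\item[(a)] We have $\check\alpha-\alpha_0=O_\Pr(\rho_n)$, with $\rho_n$ as in \eqref{eq:rate}.
\item[(b)] If $L=o(\sqrt n\vee n/m)$, then $(\check\alpha-\alpha_0)/\hat\sigma\rightsquigarrow N(0,1)$, and with high probability
\[
\hat\sigma^2\le\frac{1+C(\vartheta+1/K)}{nI}.
\]
\end{enumerate}
\end{theorem}

The variance statement is an inequality because the sparse model is smaller than the partially linear one. The benchmark cannot be improved uniformly. When $y_i$, $d_i$ and $x_i$ are independent, $I$ equals the information in the regression on $d_i$ and an intercept alone.

\begin{theorem}[Any Number of Events]\label{thm:exact}
Under Condition R, for every $n$, the region of Algorithm \ref{alg:exact} satisfies
\[
\Pr(\alpha_0\in\mathcal{CR})\ge1-\xi-C\big(\sqrt{mL/n}+m^{3/2}/n\big).
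\]
With probability at least $1-C/n$, the mean of $Y_0+Y_1$ given $(d_i,x_i)_{i\le n}$ is at least $cm$.
\end{theorem}

For bounded $m$, coverage is therefore asymptotically at least nominal whenever $L=o(n)$, and a constant fraction of the events is used.

The lower bounds hold even for well-behaved designs, in the following sense. Let $\sigma_j^2=\E[x_{ij}^2]$.

\smallskip
\noindent{\bf Condition D.} We have $|x_{ij}|\le1$ for all $j$, $\|\beta_0\|_\infty\le B$, and for all $\beta\in\RR^p$
\[
c_0\sum_j\sigma_j^2\beta_j^2\le\E[(x_i'\beta)^2]\le c_0^{-1}\sum_j\sigma_j^2\beta_j^2 .
\]

Thus the standardized controls have a Gram matrix with bounded condition number. The $\sigma_j$ may be small, as they are for indicators of rare diagnoses. Let $\cQ_n$ be the set of laws that obey Conditions R and D.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Fix $\epsilon>0$ and suppose that $s\ge2$, $L\le n$ and $p\ge s^2n^\epsilon$. There is $c_\epsilon>0$ such that
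\[
\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{P\in\cQ_n}\Pr_P(|\hat\alpha-\alpha_0|\ge c_\epsilon\rho_n)\ge1/3 .
\]
\end{theorem}

\begin{remark}[Other Control Functions]
The proofs of Theorems \ref{thm:upper} and \ref{thm:exact} use sparsity only through $\log|\cG|\le CL$. They apply to any known class of functions bounded by $B$ whose restriction to the sample has an $n^{-2}$-net of that size.
\end{remark}

\subsection{Inference in Polynomial Time}

A \emph{$k$-XOR sample} over $M$ variables is a pair $(T,b)$, where $T$ is a uniform $k$-subset of $[M]$ and $b\in\{\pm1\}$. In the \emph{random} model, $b$ is an independent fair sign. In the \emph{planted} model, a uniform $\theta\in\{\pm1\}^M$ is drawn once, and $b$ equals $\prod_{v\in T}\theta_v$ times an independent sign of mean $1/4$. Samples are independent given $\theta$.

\smallskip
\noindent{\bf Condition X.} For every integer $k'$ there is an integer $k$ with the following property. For any family of randomized circuits of size polynomial in $M$ that receive $M^{k'}$ $k$-XOR samples, the acceptance probabilities under the two models differ by $o(1)$ as $M\to\infty$.
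\smallskip

This is a standard unproved hypothesis, going back to \cite{Feige,Alekhnovich}; see also \cite{ABW,Daniely}. Known polynomial-time methods need about $M^{k/2}$ samples, and there are corresponding lower bounds for statistical query and sum-of-squares algorithms \cite{FPV,KMOW}.

\begin{theorem}[The Polynomial-Time Rate]\label{thm:comp}
\leavevmode
\begin{enumerate}
\item[(a)] Assume Conditions R and D, $m\to\infty$ and $ms\log^3n=o(n)$. Then Algorithm \ref{alg:convex} satisfies $\check\alpha-\alpha_0=O_\Pr(m^{-1/2}+\min\{1,L/m\})$. If $L=o(\sqrt m)$, then also $(\check\alpha-\alpha_0)/\hat\sigma\rightsquigarrow N(0,1)$.
\item[(b)] Assume Condition X. Fix $\epsilon>0$ and suppose that $n^\epsilon\le s\le n$ and $s^2n^\epsilon\le p\le n^{1/\epsilon}$. There is $c_\epsilon>0$ such that every randomized polynomial-time estimator $\hat\alpha$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\cQ_n}\Pr_P\Big(|\hat\alpha-\alpha_0|\ge c_\epsilon\min\Big\{1,\frac{s}{mn^\epsilon}\Big\}\Big)\ge c_\epsilon .
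\]
\end{enumerate}
\end{theorem}

Part (a) adapts familiar first-order arguments. Its role is to show that the exponent in part (b) is sharp. Taking $\epsilon$ small in Theorem \ref{thm:comp} and using Theorem \ref{thm:upper} gives the following comparison.

\begin{corollary}[Events per Variable]\label{cor}
Let $s=\lfloor n^a\rfloor$, $m=n^b$ and $p=n^3$, with $a,b>0$ and $a+b<1$. The following statements hold uniformly over $\cQ_n$.
\begin{enumerate}
\item[(a)] A root-$m$ consistent, asymptotically normal estimator exists for all such $(a,b)$.
\item[(b)] A root-$m$ consistent polynomial-time estimator exists if $a<b/2$. Under Condition X, none exists if $a>b/2$.
\item[(c)] A consistent polynomial-time estimator exists if $a<b$. Under Condition X, none exists if $a>b$.
\end{enumerate}
\end{corollary}

\subsection{The Estimating Equation under High-Level Assumptions}

Algorithms \ref{alg:main} and \ref{alg:convex} are analyzed through one result, which does not require $\tg$ to be consistent. Let $\cF$ be generated by $X$, the fold labels and the observations outside $\cI$. Put
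\[
Q=Q_{e^\delta},\qquad \Delta=|\ta-\alpha_0|+\|\delta\|_{2,N},\qquad \zeta=\big|\EN[\omega_i\hat z_i(e^{\delta_i}-1)]\big|+\pi\Delta^2 .
\]

\noindent{\bf Condition H.} (i) Condition R holds and $m\to\infty$. The fold labels are independent of the data, and $N/n$ has a positive constant limit in probability. The pilots are $\cF$-measurable, with $|\ta|\le2B$ and $|\tg_i|\le2B$. (ii) The instrument $\hat z\in[-1,1]^{\cI}$ is determined by $\cF$ and $(d_i)_{i\in\cI}$. (iii) $\zeta=o_\Pr(1)$, and $Q(\hat z)\ge c$ with high probability.

\begin{theorem}\label{thm:high}
Under Condition H, the estimator \eqref{eq:est} satisfies $\check\alpha-\alpha_0=O_\Pr(m^{-1/2}+\zeta)$. If also $\sqrt m\,\zeta=o_\Pr(1)$ and $\ta-\alpha_0=o_\Pr(1)$, then
\[
(\check\alpha-\alpha_0)/\hat\sigma\rightsquigarrow N(0,1)\qquad\text{and}\qquad N\pi\hat\sigma^2\le1/Q(\hat z)+o_\Pr(1).
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

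\subsection{Relation to the Optimal Instrument}
The instrument of \cite{BCW} is the residual from a regression of $d_i$ on $x_i$ with weights $w_i$, so the weights must be estimated consistently. With more relevant controls than events we have no such estimate. In our notation, the criterion that determines the variance is $Q_{e^\delta}$, while only $Q_1$ is available.

The way around this is that products of exponentials are exponentials. Projection onto a space that is closed under multiplication by a weight does not depend on that weight. Sparse exponentials are not exactly closed, since multiplication adds supports. Step 2 of Algorithm \ref{alg:main} finds a level at which one more factor makes little difference. Lemma \ref{lem:balance} shows that the resulting instrument does almost as well as the infeasible one for all candidate weights at once.

\subsection{Relation to Higher-Order Orthogonality and Propensity Scores}
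Higher-order orthogonal moments \cite{MSZ,BJNW} cancel finitely many terms of an expansion around a consistent pilot. The constraints defining $\cZ_j$ control \eqref{eq:bias} globally. Structure-agnostic lower bounds for nonlinear regression functionals contain a squared nuisance error \cite{JS}. In our problem, knowing the class that contains $g$ removes the leading quadratic term, but Theorem \ref{thm:comp}(b) shows that it returns in polynomial time.

If the propensity score were known, one could use the overlap weights $a_i=|d_i-\E[d_i\mid x_i]|$ of \cite{LMZ} in Algorithm \ref{alg:exact} without any search. The proof of Theorem \ref{thm:exact} applies to them unchanged. For $m\le L=o(n/m)$, knowing the treatment mechanism therefore saves computation, while the root-$m$ rate is available without it.

\subsection{Scope of the Lower Bounds}
In the laws of Lemma \ref{lem:family}, the irrelevant controls have independent symmetric signs. The weighted regression of $d_i$ on $x_i$ is therefore $s$-sparse, and imposing such sparsity, as \cite{BCW} does, removes neither lower bound.

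Those laws use rare controls, which violate the fourth-moment condition of \cite{BCW} after standardization. We make no hardness claim for light-tailed designs, and neither lower bound covers $p\le s^2$. The constant in Theorem \ref{thm:comp}(b) decreases rapidly with $k$, so that result concerns rates and does not supply a numerical rule. When $ms\log^3n$ is not $o(n)$, the computational lower bound still holds, but we have not matched it over all of $\cQ_n$.

\appendix

\section{Proofs of Theorems}\label{app:proofs}

We write $\bar d_i=\E[d_i\mid x_i]$ and $v_i=\Var(d_i\mid x_i)$. We let $\bar g\in\cG$ be a net point with $\|\bar g-g\|_\infty\le n^{-2}$. All indices are bounded, so $G_i$ and $\tG_i$ lie in $[c\pi,C\pi]$, while $1-G_i$, $1-\tG_i$ and $\omega_i$ are at least $c$. Also $\omega_i\le e^{4B}$. The mean value theorem and a comparison of odds give
\begin{gather}
|G_i-\tG_i|\le C\pi(|\ta-\alpha_0|+|\delta_i|),\qquad G_i(1-\tG_i)e^{(\ta-\alpha_0)d_i}=(1-G_i)\tG_ie^{\delta_i},\label{eq:id1}\\
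\frac{w_i}{\pi}=\omega_ie^{\delta_i}e^{(\alpha_0-\ta)d_i}\Big(\frac{1-G_i}{1-\tG_i}\Big)^2=\omega_ie^{\delta_i}+O(|\ta-\alpha_0|+\pi|\delta_i|).\label{eq:id2}
\end{gather}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Along a subsequence on which $L/n$ is bounded below, $\rho_n$ is bounded below and (a) follows from $|\check\alpha|\le2B$. The hypothesis of (b) excludes such subsequences. We may therefore assume $L=o(n)$. Put $r_n=\min\{1,\sqrt{L/m}\}$. Then $\rho_n=m^{-1/2}+r_n\sqrt{L/n}$, so $\rho_n\to0$ and $\rho_n\lesssim r_n$.

Consider a fold whose pilot satisfies $\Delta=O_\Pr(r_n)$. By Lemma \ref{lem:balance}, and since $\pi r_n\le\sqrt{L/n}$,
\begin{equation}\label{eq:zeta}
\zeta=O_\Pr\big(r_n\sqrt{L/n}+n^{-2}\big).
\end{equation}
By Lemmas \ref{lem:oracle}(b) and \ref{lem:balance}, $Q(\hat z)\ge c$ with high probability if $K_0$ is large enough. Hence Condition H holds, and Theorem \ref{thm:high} gives an error of order $\rho_n$.

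Lemma \ref{lem:pilot} gives $\Delta=O_\Pr(r_n)$ on the second fold. The updated pilot then satisfies $\ta-\alpha_0=O_\Pr(\rho_n)$, so $\Delta=O_\Pr(r_n)$ on the third fold as well. This proves (a).

For (b), note that $\sqrt m\,r_n\sqrt{L/n}=\min\{\sqrt{mL/n},L/\sqrt n\}\to0$. By \eqref{eq:zeta}, the second part of Theorem \ref{thm:high} applies on the third fold and gives normality. Lemmas \ref{lem:oracle}(b) and \ref{lem:balance} give $Q(\hat z)\ge I/\pi-C/K-o_\Pr(1)$. Since $I/\pi\ge c$ and $N/n\to1-2\vartheta$ in probability, the bound on $\hat\sigma^2$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $a_i^*=|d_i-\bar d_i|$, so that $a_i^*(2d_i-1)=d_i-\bar d_i$. By Hoeffding's inequality given $X$ and a union bound, $a^*$ is feasible with probability at least $1-1/n$. Also $\E[a_i^*]=2\E[v_i]\ge2c_0$. So with probability at least $1-C/n$, the maximizer satisfies $\En[a_i]\ge c_0$. Condition on values of $(d_i,x_i)_{i\le n}$ for which this holds.

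The counts $Y_0,Y_1$ are independent sums of independent Bernoulli variables. Their means are
\[
\mu_j=\sum_{i:d_i=j}a_iG_i=me^{j\alpha_0}\En[a_i1\{d_i=j\}e^{g_i}]+O(m\pi),\qquad j=0,1,
\]
and $\mu=\mu_0+\mu_1\ge cm$ because $G_i\ge c\pi$. The constraint at $\bar g$ gives $|\mu_1-e^{\alpha_0}\mu_0|\le Cm(\sqrt{L/n}+\pi)$. Thus $(\mu_0,\mu_1)$ is within $Cm(\sqrt{L/n}+\pi)$ of $(\mu\{1-G(\alpha_0)\},\mu G(\alpha_0))$, and both entries of the latter pair are at least $cm$.

By Lemma \ref{lem:poisson}, the law of $(Y_0,Y_1)$ is within $C\sqrt m(\sqrt{L/n}+\pi)$ in total variation of independent Poisson laws with the latter means. Under those laws, $Y_1$ given $Y_0+Y_1$ is binomial with success probability $G(\alpha_0)$, and coverage is at least $1-\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Le Cam's argument. Suppose two mixtures of laws have constant coefficients that differ by $2t$, and are at total variation distance at most $1/3$. Then every estimator errs by at least $t$ with probability at least $1/3$ under some component.

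First compare the law $P_0$ of Lemma \ref{lem:family} with the law obtained by changing $\alpha_0$ from $0$ to $c_1/\sqrt m$. The Kullback--Leibler divergence between the samples is at most $Cn\pi c_1^2/m=Cc_1^2$. A small $c_1$ gives the term $m^{-1/2}$.

Next use Lemma \ref{lem:family} with $k=M=\varrho=1$, $S=s-1$, $q=\lfloor(p-1)/S\rfloor$ and
\[
\kappa^2=c_1L/n,\qquad r^2=c_1\min\{1,L/m\},\qquad c_1\le1/16 .
\]
The coefficients differ by at least $\kappa r=c_1\min\{\sqrt{L/n},L/\sqrt{nm}\}$. We have $S/q\le4s^2/p$ and $(n\kappa^2+mr^2)/S\le4c_1\ell_n$. Hence \eqref{eq:chi1} is at most $\exp\{(4s^2/p)e^{4Cc_1\ell_n}\}$. Since $p/s^2\ge n^\epsilon\vee(p/n^2)$, the logarithm of $p/s^2$ is at least $\ell_n\epsilon/(2+\epsilon)$. For small $c_1$ the $\chi^2$ divergence therefore tends to zero. Using the larger of the two separations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}(a)]
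As in the proof of Theorem \ref{thm:upper}, we may assume $L=o(m)$. Put $f_i=x_i'(\beta_0-\tilde\beta)$ on the second half. Lemma \ref{lem:lasso} and Markov's inequality given the first half yield $\|f\|_{2,N}^2=O_\Pr(L/m)$. We have $|\delta_i|\le|f_i|$, and $\delta_i=f_i$ unless $|f_i|>B$. Hence $|e^{\delta_i}-1-f_i|\le Cf_i^2$. With the weights $\Gamma_j$ of Lemma \ref{lem:lasso}, with high probability,
\[
\zeta\lesssim\lambda(p)\sum_{j\ge1}\Gamma_j|\tilde\beta_j-\beta_{0j}|+\|f\|_{2,N}^2+|\ta-\alpha_0|^2=O_\Pr(L/m).
\]
By Lemma \ref{lem:oracle}(a), $z^*$ is feasible with high probability, and then $Q_1(\hat z)\ge Q_1(z^*)$. Since $|Q-Q_1|\le C\|\delta\|_{2,N}$ on $[-1,1]^{\cI}$, we get $Q(\hat z)\ge Q(z^*)-o_\Pr(1)$. Lemma \ref{lem:oracle}(b) and Theorem \ref{thm:high} give both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}(b)]
Step 1. (Parameters.) Let $M=\lfloor n^{\epsilon/3}\rfloor$ and $k'=\lceil4/\epsilon\rceil$, so that $n\le M^{k'}$ for large $n$. Take $k$ from Condition X. Use the laws of Lemma \ref{lem:family} with
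\[
S=\Big\lfloor\frac{s-1}M\Big\rfloor,\quad q=\Big\lfloor\frac{p-1}{SM}\Big\rfloor,\quad \varrho=\min\Big\{1,\frac S{mM}\Big\},\quad r=\frac1{2k},\quad\kappa=\frac14 .
\]
Then $S/q\to0$, and for large $n$ we have $\alpha_*\ge\frac14(2k)^{-k}\min\{1,s/(mn^\epsilon)\}$.

Step 2. (Structure of $P_u$.) Under $P_u$, the outcome is Bernoulli$(\pi)$ and the stratum is uniform and independent of it. Given $y=0$, we have $x\sim\nu$ and $\E[D\mid x,y=0]=\phi_u(x)/4$.

Define the \emph{pattern} of an observation in stratum $l$ to consist of $D$, the indicator that its active block is nonzero and, if it is, the ordered list of the $k$ nonzero entries of $\eta_lx^{(l,j_l)}$. Given $y=1$, the density $R_u$ is a function of the pattern that does not depend on $u$. So for an event, the pattern has a law $\mathcal L$ that is free of $u$ and $l$. Given the pattern, the inactive blocks are distributed as under $\nu$, and the support of a nonzero active block is an independent uniform $k$-subset. Since $R_u\le3$, the active block of an event is nonzero with probability at most $3\varrho$.

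Step 3. (The reduction.) The input consists of $k$-XOR samples $(T_i,b_i)_{i\le n}$ and a guess for $\theta_1,\dots,\theta_{kk'}$. We build a data set in three stages.
\begin{enumerate}
\item[(i)] Draw the indices $j_l$, the outcomes, the strata and all inactive blocks. For each event, draw a pattern from $\mathcal L$ and, if needed, a uniform support. For each non-event, declare the active block nonzero with probability $\varrho$. Let $F_l\subset[M]$ be the union of the supports drawn for the active blocks of events in stratum $l$. Abort if $|F_l|>kk'$ for some $l$.
\item[(ii)] For each $l$, choose a permutation $\varpi_l$ of $[M]$ with $\varpi_l(F_l)\subset[kk']$, and draw independent fair signs $\varsigma_{lv}$, $v\in[M]$. Define $\eta_{lv}=\varsigma_{lv}\theta_{\varpi_l(v)}$. For $v\in F_l$ this is computed from the guess. Fill in the active block of each event so that it has its assigned pattern.
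\item[(iii)] For a non-event $i$ in stratum $l$ with a nonzero active block, put independent fair signs $x_v$ on the support $\varpi_l^{-1}(T_i)$. Set $D_i=b_i\prod_vx_v\varsigma_{lv}$, where the product is over that support. Give every other non-event an independent fair $D_i$.
\end{enumerate}
All draws can be made in polynomial time with exponentially small error in total variation. The number of events in a given stratum with a nonzero active block is binomial, with mean at most $3m\varrho/S\le3/M$. The probability of aborting is thus at most $S(3/M)^{k'+1}\le3^{k'+1}/M\to0$. Steps 4 and 5 describe the output up to this event.

Step 4. (Planted input, correct guess.) Because of the signs $\varsigma$, the array $\eta$ is uniform and independent of $\theta$ and of stage (i). In stage (iii), $D_i$ equals $\prod_vx_v\eta_{lv}=\phi_u(x_i)$ times an independent sign of mean $1/4$. The supports $\varpi_l^{-1}(T_i)$ are independent and uniform given $\theta$, $\varsigma$ and stage (i). By Step 2, the output is a sample from $P_u^n$ with $u$ uniform.

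Step 5. (Random input, any guess.) Extend the guess arbitrarily to a vector $\theta$, so that $u$ is again defined and uniform. Given $u$ and the outcomes, the events still have the law of Step 2. The non-events are now independent of the events, with $x_i\sim\nu$ and an independent fair $D_i$. The output is therefore a sample from $\bar P_u^n$ with $u$ uniform. Since $m\varrho/S\le1$ and $S/q\to0$, \eqref{eq:chi2} shows that its law is within $o(1)$ of $P_0^n$ in total variation.

Step 6. (The test.) Suppose that, for infinitely many $n$, the estimator errs by at least $\alpha_*/2$ with probability at most $2^{-kk'-2}$ under every law in $\cQ_n$. Run the reduction and the estimator once for each of the $2^{kk'}$ guesses. Accept if some run returns $|\hat\alpha|\ge\alpha_*/2$. By Step 4, planted inputs are accepted with probability at least $3/4-o(1)$. By Step 5 and a union bound, random inputs are accepted with probability at most $1/4+o(1)$. Since $n$ and $p$ are polynomial in $M$, this contradicts Condition X.
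\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Let $\E_*$ denote expectation given $\cF$ and $(d_i)_{i\in\cI}$. Put $t_0=e^{\ta-\alpha_0}$ and
\[
\Psi=\EN[\psi_i(\alpha_0)]/\pi,\qquad A=\EN[\omega_ie^{\delta_i}\hat z_id_i],\qquad V=\EN[\omega_ie^{\delta_i}\hat z_i^2].
\]
We have $Q(\hat z)=2A-V$ and $A^2\le CV$. So $A$ and $V$ lie in $[c,C]$ with high probability. Also $\pi\Delta\le\sqrt\zeta=o_\Pr(1)$.

Step 1. (Rate.) By \eqref{eq:id1},
\[
\E_*[\psi_i(\alpha_0)]=\hat z_i(1-G_i)\tG_i(e^{\delta_i}-1),\qquad (1-G_i)\tG_i=\pi\omega_i+O\big(\pi^2(|\ta-\alpha_0|+|\delta_i|)\big).
\]
Hence $|\E_*\Psi|\le C\zeta$. In the same way, $\E_*[t_0J]=A+O(\pi\Delta)$. The conditional variances of $\Psi$ and $J$ are at most $C/(N\pi)$. Thus $\Psi=O_\Pr(m^{-1/2}+\zeta)$ and $t_0J=A+o_\Pr(1)$. Since $\Psi=U+(t_0-1)J$, with high probability
\[
\check\alpha-\alpha_0=-\log\{1-\Psi/(t_0J)\}=\{1+o_\Pr(1)\}\Psi/A .
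\]

Step 2. (Normality.) Now $t_0=1+o_\Pr(1)$ and $\E_*\Psi=o_\Pr(m^{-1/2})$. We have
\[
N\pi(\Psi-\E_*\Psi)=\sum_{i\in\cI}\hat z_i\{(1-\tG_i)t_0^{d_i}+\tG_i\}(y_i-G_i).
\]
The summands are bounded and conditionally independent. By \eqref{eq:id2}, their total variance is $N\pi\{V+o_\Pr(1)\}$, which diverges. The Berry--Esseen inequality gives $\sqrt{N\pi/V}\,\Psi\rightsquigarrow N(0,1)$.

Step 3. (Variance.) We have $\E_*[(y_i-\tG_i)^2]=w_i+(G_i-\tG_i)^2$ and $\E_*[(y_i-\tG_i)^4]\le C\pi$. By \eqref{eq:id1}, \eqref{eq:id2} and Chebyshev's inequality, $\EN[\hat z_i^2(y_i-\tG_i)^2]/\pi=V+o_\Pr(1)$. Hence $N\pi\hat\sigma^2=V/A^2+o_\Pr(1)$, which gives the studentized limit. Finally, $A^2/V\ge2A-V=Q(\hat z)$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{Pilot Estimators}

\begin{lemma}\label{lem:pilot}
Under Condition R, Step 1 of Algorithm \ref{alg:main} satisfies $|\ta-\alpha_0|+\|\tg-g\|_{2,n}\lesssim\min\{1,\sqrt{L/m}\}$ with high probability.
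\end{lemma}

\begin{proof}
The constant bound is immediate. Condition on $X$, and assume $\En[v_i]\ge c_0/2$, which holds with high probability. Let $\bar\alpha$ be the grid point nearest to $\alpha_0$. Generating the outcomes from $(\bar\alpha,\bar g)$ changes the law of the data by $O(1/n)$ in total variation, so we may do so.

Fix a net point $(\bar\alpha+a,\bar g+f)$, and let $\Lambda$ be its likelihood ratio against $(\bar\alpha,\bar g)$ on the first fold. On the relevant range, the derivative of $\sqrt G$ is at least $c\sqrt\pi$. The Hellinger affinity for $y_i$ is therefore at most $1-c\pi(ad_i+f_i)^2$. Averaging over the treatments and the fold labels gives
\[
\E[\sqrt\Lambda\mid X]\le\exp\{-c\vartheta m\,\En[v_ia^2+(a\bar d_i+f_i)^2]\}\le\exp\{-c\vartheta m(a^2+\|f\|_{2,n}^2)\}.
\]
The last step uses $f_i^2\le2(a\bar d_i+f_i)^2+2a^2$, with a smaller $c$. The maximizer has $\Lambda\ge1$, and there are at most $e^{CL}$ net points. Markov's inequality and a union bound finish the proof.
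\end{proof}

\begin{lemma}\label{lem:lasso}
Assume Conditions R and D, $L\le m$ and $ms\log^3n=o(n)$. Let $\sigma_0^2=\E[d_i]$ and $\Gamma_j=\sigma_j+\sqrt{\ell_n/m}$. Let $b=(\ta-\alpha_0,\tilde\beta-\beta_0)$ be the error in Step 1 of Algorithm \ref{alg:convex}, and put $\upsilon_j=\Gamma_jb_j$. With high probability, $\|\tilde x_{ij}\|_{2,N}\le C\Gamma_j$ for all $j$ on both halves, and
\[
\|\upsilon\|_1\lesssim s\sqrt{\ell_n/m},\qquad b_0^2+b'\E[\tilde x_i\tilde x_i']b\lesssim L/m .
\]
\end{lemma}

\begin{proof}
The quantity $\E[(ad_i+x_i'\beta)^2]$ is at least $c_0a^2$ and at least $\frac12\E[(x_i'\beta)^2]-a^2$. Also $\sigma_0^2\in[c_0,1]$. So the two-sided bound in Condition D extends to $\tilde x_i$, with other constants.

Bernstein's inequality and a union bound give, with high probability, for all $j$ and on both halves,
\[
|\EN[\tilde x_{ij}^2]-\sigma_j^2|\le\sigma_j^2/2+C\ell_n/n,\qquad|\EN[(y_i-G_i)\tilde x_{ij}]|\le C\pi\sqrt{\ell_n/m}\,\Gamma_j .
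\]
Hence $\hat\Gamma_j\asymp\Gamma_j$, and for large $C_1$ each score is at most half of its penalty. The true parameter is feasible, and on the feasible set the loss has curvature at least $c\pi$ in the index. Let $T$ consist of $0$ and the support of $\beta_0$. Comparing objective values yields
\[
c\|\tilde x_i'b\|_{2,N}^2\le C_1\sqrt{\ell_n/m}\,\Big(3\sum_{j\in T}\hat\Gamma_j|b_j|-\sum_{j\notin T}\hat\Gamma_j|b_j|\Big).
\]
Therefore $\|\upsilon\|_1\lesssim\sqrt s\|\upsilon\|_2$ and $\|\tilde x_i'b\|_{2,N}^2\lesssim\sqrt{L/m}\,\|\upsilon\|_2$.

The vectors $(\tilde x_{ij}/\Gamma_j)_j$ have entries bounded by $\sqrt{m/\ell_n}$ and a second moment matrix of bounded norm. Lemma \ref{lem:RV} and $ms\log^3n=o(n)$ give $b'\E[\tilde x_i\tilde x_i']b\le\|\tilde x_i'b\|_{2,N}^2+o_\Pr(1)\|\upsilon\|_2^2$. Since $|b_j|\le2B$, we also have $(\ell_n/m)b_j^2\le2B\sqrt{\ell_n/m}\,|\upsilon_j|$. Hence
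\[
\|\upsilon\|_2^2\le2\sum_j\sigma_j^2b_j^2+4B\sqrt{\ell_n/m}\,\|\upsilon\|_1\lesssim\sqrt{L/m}\,\|\upsilon\|_2+o_\Pr(1)\|\upsilon\|_2^2 .
\]
So $\|\upsilon\|_2\lesssim\sqrt{L/m}$ with high probability, and the claims follow.
\end{proof}

\subsection{Instruments}

Under Condition H(i), define the infeasible instrument
\[
z_i^*=d_i-\E[\omega_id_i\mid\cF]/\E[\omega_i\mid\cF]\in[-1,1],\qquad i\in\cI .
\]

\begin{lemma}\label{lem:oracle}
Assume Condition H(i).
\begin{enumerate}
\item[(a)] Given $t$ vectors $f$ that are $\cF$-measurable, with probability at least $1-1/n$ all of them satisfy $|\EN[\omega_iz_i^*f_i]|\le\lambda(t)\|f\|_{2,N}$.
\item[(b)] With high probability $Q(z^*)\ge c$. If $|\ta-\alpha_0|+\pi\|\delta\|_{2,N}=o_\Pr(1)$, then $Q(z^*)=I/\pi+o_\Pr(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\cF$, the variables $\omega_iz_i^*$ are independent, centered and bounded by $e^{4B}$. Hoeffding's inequality gives (a).

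For (b), note that $\delta$ is $\cF$-measurable and $\E[\omega_id_iz_i^*\mid\cF]=\E[\omega_iz_i^{*2}\mid\cF]$. By Chebyshev's inequality,
\[
Q(z^*)=\EN\Big[\min_{a\in[0,1]}\E[\omega_ie^{\delta_i}(d_i-a)^2\mid\cF]\Big]+o_\Pr(1).
\]
The average is at least $c\,\EN[v_i]$, which proves the first claim. Under the extra hypothesis, \eqref{eq:id2} lets us replace $\omega_ie^{\delta_i}$ by $w_i/\pi$ at a cost of $o_\Pr(1)$. The resulting summands are bounded and i.i.d., with mean $I/\pi$.
\end{proof}

\begin{lemma}[One Instrument for All Weights]\label{lem:balance}
Assume Condition H(i) with $\tg\in\cG$. The instrument in Step 2 of Algorithm \ref{alg:main} satisfies, with high probability,
\[
|\EN[\omega_i\hat z_i(e^{\delta_i}-1)]|\lesssim\sqrt{L/n}\,(\|\delta\|_{2,N}+n^{-2})+n^{-2},\qquad Q(\hat z)\ge Q(z^*)-C/K-Cn^{-2}.
\]
\end{lemma}

\begin{proof}
The first bound is the constraint with $h=1$ and $\gamma=\bar g$, since $\lambda\lesssim\sqrt{L/n}$.

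For the second, Lemma \ref{lem:oracle}(a) shows that $z^*\in\cZ_K$ with probability at least $1-1/n$. We work on this event. The values $Q_1(z^{(j)})$ decrease with $j$ and lie in $[0,e^{4B}]$. By the choice of $\hat\jmath$,
\[
Q_1(z^{(\hat\jmath-1)})\le Q_1(\hat z)+e^{4B}/K .
\]
Fix any $h\in\cH$ and put $z'=\hat z-h\hat z+hz^*$. Each coordinate of $z'$ is a convex combination of $\hat z_i$ and $z_i^*$, so $z'\in[-1,1]^{\cI}$. If $h'\in\cH^{\hat\jmath-1}$, then $h'$ and $hh'$ belong to $\cH^{\hat\jmath}$. Both $\hat z$ and $z^*$ lie in $\cZ_{\hat\jmath}$, and the tolerance at level $\hat\jmath-1$ is three times larger. The triangle inequality therefore gives $z'\in\cZ_{\hat\jmath-1}$. By concavity of $z\mapsto2d_iz-z^2$ in each coordinate,
\[
Q_1(\hat z)-Q_h(\hat z)+Q_h(z^*)\le Q_1(z')\le Q_1(z^{(\hat\jmath-1)})\le Q_1(\hat z)+e^{4B}/K .
\]
Thus $Q_h(\hat z)\ge Q_h(z^*)-e^{4B}/K$ for all $h\in\cH$. Take $h=e^{\bar g-\tg-2B}$, multiply by $e^{2B}$, and replace $\bar g$ by $g$.
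\end{proof}

\subsection{A Family of Least Favorable Laws}

Fix positive integers $S,q$ and $M\ge k$, and numbers $\varrho\in(0,1]$, $r\in(0,1/(2k)]$ and $\kappa\in(0,1/4]$. Suppose that $1+SM\le s$ and $1+SqM\le p$. Arrange the controls other than the intercept in blocks $x^{(l,j)}\in\{-1,0,1\}^M$, $l\in[S]$, $j\in[q]$. Set any remaining controls to zero.

The design law $\nu$ is as follows. Draw a \emph{stratum} $l$ uniformly from $[S]$. The blocks of all other strata vanish. Independently for each $j$, the block $x^{(l,j)}$ vanishes with probability $1-\varrho$. Otherwise it carries independent fair signs on a uniform $k$-subset of $[M]$. Under $P_0$, the variables $y\sim\text{Bernoulli}(\pi)$, $d\sim\text{Bernoulli}(1/2)$ and $x\sim\nu$ are independent.

Let $u=(j_l,\eta_l)_{l\le S}$, with $j_l\in[q]$ and $\eta_l\in\{\pm1\}^M$. Call the blocks $(l,j_l)$ \emph{active}. At most one active block of $x$ is nonzero. Let $\phi_u(x)$ be the product of the $k$ nonzero entries of the coordinatewise product $\eta_lx^{(l,j_l)}$ for that block, and $0$ if there is none. Define
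\[
t_u(x)=\sum_l\eta_l'x^{(l,j_l)},\qquad Z=\E_\nu[e^{rt_u}]=1-\varrho+\varrho\cosh^kr,\qquad f_u=e^{rt_u}/Z,
\]
and $\tau=\E_\nu[\phi_uf_u]=\varrho\sinh^k(r)/Z$. With $D=2d-1$, let $P_u$ and $\bar P_u$ have the densities
\[
R_u=(1+D\kappa\phi_u)\Big\{1-y+\frac{yf_u}{1+D\kappa\tau}\Big\},\qquad \bar R_u=1-y+yR_u
\]
with respect to $P_0$. Below, $\E_u$ averages over a uniform $u$.

\begin{lemma}\label{lem:family}
We have $R_u\le3$. The laws $P_0$ and $P_u$ belong to $\cQ_n$. Their coefficients are $0$ and $-\alpha_*$, where $\alpha_*=\log\{(1+\kappa\tau)/(1-\kappa\tau)\}\ge\kappa\varrho r^k$. Moreover,
\begin{align}
1+\chi^2(\E_uP_u^n,P_0^n)&\le\exp\big\{(S/q)\,e^{C(n\kappa^2+mk^2r^2)/S}\big\},\label{eq:chi1}\\
1+\chi^2(\E_u\bar P_u^n,P_0^n)&\le\exp\big\{(S/q)\,e^{9m\varrho/S}\big\}.\label{eq:chi2}
\end{align}
\end{lemma}

\begin{proof}
We have $|rt_u|\le1/2$, $1\le Z\le e^{1/8}$ and $\varrho r^k/2\le\tau\le1$. Hence $R_u\le\frac53e^{1/2}\le3$ and $\alpha_*\ge2\kappa\tau\ge\kappa\varrho r^k$. Under $P_0$, both densities have mean one given $(l,y,d)$.

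Under $P_u$, the odds of $y=1$ given $(d,x)$ are $\frac\pi{1-\pi}f_u/(1+D\kappa\tau)$. This is \eqref{eq:model} with
\[
\alpha_0=-\alpha_*,\qquad x'\beta_0=rt_u(x)-\log\{(1-\pi)(1-\kappa\tau)Z\}.
\]
Both quantities, and all coordinates of $\beta_0$, are at most $2$ in absolute value. Also $\|\beta_0\|_0\le1+SM$. The odds of $d=1$ given $x$ lie between $(3/5)^2$ and $(5/3)^2$, so $\Var(d\mid x)\ge1/8$. The controls are orthogonal under $\nu$, and their density under $P_u$ relative to $\nu$ lies in $[1/2,2]$. This gives the bounds in Condition D with constants $1/4$ and $4$. The law $P_0$ corresponds to $\alpha_0=0$ and $x'\beta_0=-\log(1-\pi)$.

Let $u,u'$ be independent and uniform. Then $H=\#\{l:j_l=j_l'\}$ is binomial with parameters $(S,1/q)$. Given $(l,y,d)$, the variables $R_u$ and $R_{u'}$ are independent unless $j_l=j'_l$. Their conditional variances depend on neither $u$ nor $l$. By the Cauchy--Schwarz inequality,
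\[
0\le\E_{P_0}[R_uR_{u'}]\le1+\frac HS\,W,\qquad W=\E_{P_0}[\Var(R_u\mid l,y,d)].
\]
Therefore
\[
1+\chi^2(\E_uP_u^n,P_0^n)=\E_{u,u'}\big[(\E_{P_0}[R_uR_{u'}])^n\big]\le\E[e^{nWH/S}]\le\exp\{(S/q)e^{nW/S}\}.
\]
We have $|R_u-1|\le\kappa$ when $y=0$, and $|R_u-1|\le C(\kappa+kr)$ when $y=1$. So $W\le C(\kappa^2+\pi k^2r^2)$, which proves \eqref{eq:chi1}.

The same argument applies to $\bar R_u$. It equals one when $y=0$. Given $l$, $d$ and $y=1$, it lies in $[0,3]$ and is constant outside an event of probability $\varrho$. Hence $W\le9\pi\varrho$, which proves \eqref{eq:chi2}.
\end{proof}

\section{Auxiliary Inequalities}\label{app:ineq}

\begin{lemma}\label{lem:poisson}
A sum of independent Bernoulli$(p_i)$ variables is within $\max_ip_i$ in total variation of the Poisson law with the same mean. Poisson laws with means $\mu$ and $\mu'$ are within $|\sqrt\mu-\sqrt{\mu'}|$ of each other.
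\end{lemma}

The first statement follows from Theorem 1 of \cite{BH}. The second follows from the value $\exp\{-(\sqrt\mu-\sqrt{\mu'})^2/2\}$ of the Hellinger affinity.

\begin{lemma}\label{lem:RV}
Let $W_1,\dots,W_N\in\RR^p$ be i.i.d., with $\|W_i\|_\infty\le\bar K$ and with $\E[W_iW_i']$ of bounded operator norm. If $\bar K^2s\log^2(1+s)\log(p\vee N)\log N=o(N)$, then
\[
\sup_{\upsilon\ne0}\frac{|\EN[(W_i'\upsilon)^2]-\E[(W_i'\upsilon)^2]|}{\|\upsilon\|_2^2+\|\upsilon\|_1^2/s}=o_\Pr(1).
\]
\end{lemma}

For $2s$-sparse vectors this is the bound of Rudelson and Vershynin \cite{RV}, in the form given in Appendix C of \cite{BCW}. Lemma 12 in the supplement to \cite{LW} extends it to all vectors at the cost of a factor $27$.

\begin{thebibliography}{99}\small
\bibitem{Alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{AFKS} N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. \emph{Combinatorica} 20, 2000.
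\bibitem{ABW} B. Applebaum, B. Barak and A. Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem{AIW} S. Athey, G. Imbens and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{BH} A. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.
\bibitem{BCW} A. Belloni, V. Chernozhukov and Y. Wei. Post-selection inference for generalized linear models with many controls. \emph{J. Bus. Econom. Statist.} 34, 2016. arXiv:1304.3969.
\bibitem{BeR} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BJNW} S. Bonhomme, K. Jochmans, W. Newey and M. Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842, 2026.
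\bibitem{BR} L. Braitman and P. Rosenbaum. Rare outcomes, common treatments: analytic strategies using propensity scores. \emph{Ann. Intern. Med.} 137, 2002.
\bibitem{CG} T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 2017.
\bibitem{CGM} T. Cai, Z. Guo and R. Ma. Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{Daniely} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{Feige} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
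\bibitem{HW} D. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 2021.
\bibitem{JM} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{JS} J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.
\bibitem{Kosorok} M. Kosorok. \emph{Introduction to Empirical Processes and Semiparametric Inference}. Springer, 2008.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{LMZ} F. Li, K. Morgan and A. Zaslavsky. Balancing covariates via propensity score weighting. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{LW} P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
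\bibitem{MSZ} L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. \emph{ICML}, 2018.
\bibitem{NL} Y. Ning and H. Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45, 2017.
\bibitem{Owen} A. Owen. Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.} 8, 2007.
\bibitem{Peduzzi} P. Peduzzi, J. Concato, E. Kemper, T. Holford and A. Feinstein. A simulation study of the number of events per variable in logistic regression analysis. \emph{J. Clin. Epidemiol.} 49, 1996.
\bibitem{RMN} J. Robins, S. Mark and W. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 1992.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
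\bibitem{Tan} Z. Tan. On doubly robust estimation for logistic partially linear models. \emph{Statist. Probab. Lett.} 155, 2019.
\bibitem{TRR} E. Tchetgen Tchetgen, J. Robins and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97, 2010.
\bibitem{TTV} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{vdG} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 2014.
\bibitem{Wang} H. Wang. Logistic regression for massive data with rare events. \emph{ICML}, 2020.
\bibitem{WZW} H. Wang, A. Zhang and C. Wang. Nonuniform negative sampling and log odds correction with rare events data. \emph{NeurIPS}, 2021.
\bibitem{XH} J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360, 2026.
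\bibitem{Zubizarreta} J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 2015.
\end{thebibliography}

\end{document}
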